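\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{On quadratic empirical processes with heavy tails\\ and a log-normal threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson and Paouris bounded the quadratic empirical process of an isotropic, unconditional, log-concave vector on an arbitrary set in terms of the exponential mean width of that set. We determine how far this bound extends towards heavy tails. Consider i.i.d.\ symmetric coordinates whose tail $F$ is log-convex and satisfies a uniform fourth moment condition. The bound, with the mean width of the given law, holds for all sets if and only if $F(Lx)\le F(x)/x$ for some $L$ and all $x\ge1$. For tails $\exp(-\log^\beta x)$ this means $\beta\ge2$. Past this threshold it fails even if the mean width is replaced by the largest norm of a sample point. For all laws in this class we find the order of the expected supremum on every symmetric convex body. It contains one additional term, which depends only on the lengths of the columns of the sample matrix. If independence is relaxed to weak domination, the bound fails for every law in the class that has no exponential moment.
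\end{abstract}

\section{Introduction}\label{sec:intro}
This article concerns the limits of an inequality of Mendelson and Paouris \cite{MP}. Let $X$ be an isotropic random vector in $\R^n$, and let $\Gamma$ be the $N\times n$ matrix whose rows $X_1,\dots,X_N$ are independent copies of $X$. For a bounded set $T\subset\R^n$ put
$$
\|x\|_T=\sup_{t\in T}|\inr{x,t}|,\qquad d(T)=\sup_{t\in T}\|t\|_2,\qquad
Q_N(T)=\E\sup_{t\in T}\Big|\sum_{i=1}^N\big(\inr{X_i,t}^2-\|t\|_2^2\big)\Big|.
$$
In homogeneous form and in expectation, the inequality reads as follows (\cite[Theorem B]{MP}; see also \cite[Section 4.3]{Men16}).

\begin{Theorem}\label{thm:MP}
Let $X$ be isotropic, unconditional and log-concave, and let $Y$ have independent symmetric exponential coordinates. Then, for an absolute constant $C$, every $N$ and every bounded $T\subset \R^n$,
$$
Q_N(T)\le C\big(\sqrt N\,d(T)\,\E\|Y\|_T+(\E\|Y\|_T)^2\big).
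$$
\end{Theorem}

The vector $Y$ appears because it \emph{weakly dominates} $X$: there is a constant $\kappa$ such that $\Pr(|\inr{X,t}|>\kappa x)\le\kappa\Pr(|\inr{Y,t}|>x)$ for all $t$ and $x>0$. For subgaussian $X$ the same inequality holds with a gaussian $Y$ \cite{MPT}. In both cases a single linear process controls the quadratic one, whatever $T$ and $N$ are.

The other main result of \cite{MP} is a quantitative form of the Bai--Yin Theorem \cite{BY}. It is an estimate of the same type for $T=B_2^n$, and it requires only $q>4$ moments of the i.i.d.\ entries. This suggests looking for a statement that contains both results. Assume from now on that $\Gamma=(\xi_{ij})$, where the $\xi_{ij}$ are independent copies of a symmetric random variable $\xi$ of variance one, and set
$$
E(T)=\E\|X\|_T,\qquad G(T)=\E\|g\|_T,
$$
where $g$ is a standard gaussian vector.

\begin{Question}\label{qu}
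\begin{enumerate}
\item For which $\xi$ is there a constant $C$ such that, for all $n$, $N$ and $T$,
\begin{equation}\label{eq:main}
Q_N(T)\le C\big(\sqrt N\,d(T)E(T)+E(T)^2\big)\,?
\end{equation}
\item When \eqref{eq:main} is false, what is the order of $Q_N(T)$?
\item When it is true, does it pass to the isotropic, unconditional vectors that are weakly dominated by $X$?
\end{enumerate}
\end{Question}

We answer these questions in a class of laws that runs from the exponential law down to laws with only four moments.

\begin{Assumption}\label{ass}
The variable $\xi$ is symmetric, $\E\xi^2=1$, and $F(x)=\Pr(|\xi|>x)$ is positive and log-convex on $[0,\infty)$. Moreover, for some $K\ge1$,
\begin{equation}\label{eq:four}
\E\xi^4\le K\qquad\text{and}\qquad F(\lambda x)\le K\lambda^{-4}F(x)\quad\text{for all }\lambda,x\ge1.
\end{equation}
\end{Assumption}

Up to scaling, the class contains laws whose tails, for large $x$, are $\exp(-x^\alpha)$ with $0<\alpha\le1$, $\exp(-\log^\beta x)$ with $\beta>1$, $x^{-q}$ with $q>4$, or $x^{-4}\log^{-2}x$.

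For the Euclidean ball, heavy tails are well understood. Following \cite{ALPT,MP,GLPT}, Tikhomirov \cite{Tik} showed that if the marginals of an isotropic vector are bounded in $L_q$ for some $q>4$ and $N\ge 2n$, then with high probability the supremum defining $Q_N(B_2^n)$ is at most $C(\sqrt{nN}+\max_i\|X_i\|_2^2)$. On the ball, therefore, only a long row can spoil the gaussian estimate. The corresponding parameter of a general set is
$$
M_N(T)=\Big(\E\max_{i\le N}\|X_i\|_T^2\Big)^{1/2}\ \ge\ E(T).
$$

For general sets, the known estimates rest on chaining. The Chevet type inequalities of \cite{ALLPT,LS} cover tails between the gaussian and the exponential ones. Mendelson \cite{Men16} bounds the quadratic process by a chaining functional built from the moments of the increments. For $\psi_\alpha$ rows, Diao, Hu, Ulyanov and Wang \cite{DHUW} obtain a bound in terms of $\gamma_\alpha(T,\ell_2)$, which is of order $n^{1/\alpha}$ for the ball. There is an obstacle to reaching \eqref{eq:main} in this way: by a result of Lata{\l}a and Tkocz \cite[Proposition 7]{LTk}, the moment chaining functional is bounded by $CE(T)$ for all $T$ only if $\xi$ has an exponential moment. To our knowledge, \eqref{eq:main} was not known for any law without one.

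Our first result shows that \eqref{eq:main} holds well past this obstacle, and identifies where it stops.

\medskip
\noindent{\bf Theorem A.} {\it Under Assumption \ref{ass} the following are equivalent. In (2)--(4) the inequality is required for all $n$, $N$ and bounded $T\subset\R^n$, with a constant that depends only on the law of $\xi$.
\begin{enumerate}
\item[(1)] There is $L\ge1$ such that
\begin{equation}\label{eq:LN}
F(Lx)\le F(x)/x\qquad\text{for every }x\ge1.
\end{equation}
\item[(2)] $Q_N(T)\le C(\sqrt N\,d(T)G(T)+E(T)^2)$.
\item[(3)] $Q_N(T)\le C(\sqrt N\,d(T)E(T)+E(T)^2)$.
\item[(4)] $Q_N(T)\le C(\sqrt N\,d(T)M_N(T)+M_N(T)^2)$.
\end{enumerate}
Moreover, if $\xi$ is any symmetric variable of variance one and (3) holds for the sets $T=B_1^n$, then $F(x)\le C\exp(-c\log^2x)$ for some $c,C>0$ and all $x\ge1$.}
\medskip

Condition \eqref{eq:LN} holds for all the Weibull tails above and fails for polynomial tails. For $\exp(-\log^\beta x)$ it holds exactly when $\beta\ge2$, so on this scale the log-normal tail is the last one to which Theorem \ref{thm:MP} extends. Up to the threshold, (2) improves the first term to the gaussian width. Thus $N^{-1/2}\Gamma$ has expected distortion at most $\eps$ on $T\subset S^{n-1}$ once $N\ge C(G(T)^2/\eps^2+E(T)^2/\eps)$. Past the threshold, the failure of (4) shows that the row parameter which suffices for the ball does not suffice in general.

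What is missing in that range is information on the columns. Let
$$
D_N(T)=\E\sup_{t\in T}\Big|\sum_{j=1}^nt_j^2\big(\|\Gamma e_j\|_2^2-N\big)\Big|.
$$

\noindent{\bf Theorem B.} {\it Under Assumption \ref{ass} there are $c,C>0$ that depend only on $K$ such that, for all $n$, $N$ and every bounded, convex, centrally symmetric set $T\subset\R^n$,
$$
c\,Q_N(T)\le\sqrt N\,d(T)G(T)+E(T)^2+D_N(T)\le C\,Q_N(T).
$$
The left inequality holds for every bounded $T$.}
\medskip

In particular, estimate (2) of Theorem A cannot be improved on any symmetric convex body. Also, $D_N(B_2^n)\le\sqrt{KnN}$, and so Theorem B contains the Bai--Yin rate $Q_N(B_2^n)\sim_K\sqrt{nN}+n$. Column lengths are known to play a role for particular sets, as in Seginer's theorem \cite{Seg} and in the restricted isometry estimates of \cite{GLPT}. Theorem B shows that they are the only correction needed for any set.

For the last part of Question \ref{qu}, the exponential law is already the endpoint.

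\medskip
\noindent{\bf Theorem C.} {\it Let $\xi$ satisfy Assumption \ref{ass}, and suppose that $\E e^{\lambda|\xi|}=\infty$ for all $\lambda>0$. For every $R>0$ and every $N$ there are an integer $n$, a symmetric convex body $T\subset\R^n$ and an isotropic, unconditional vector $Z$ with the following properties. The vector $Z$ is weakly dominated by $X$, with a constant that depends only on $K$, and its independent copies satisfy, almost surely,
$$
\sup_{t\in T}\Big|\sum_{i=1}^N\big(\inr{Z_i,t}^2-\|t\|_2^2\big)\Big|\ge R\big(\sqrt N\,d(T)E(T)+E(T)^2\big).
$$}

Theorem C is the simplest of the three, because the failure occurs already for the linear process. It is close in spirit to the example in \cite{Lat}, to \cite[Proposition 6]{LTk}, and to the failure of convex hull bounds for log-convex tails found by Hu and Wang \cite{HW}.

From \cite{Men10,MP} we take the idea of splitting each vector of the coordinate projection $\Gamma T$ into a part with small Euclidean norm and a part with well spread coordinates. Since the first part cannot be controlled by moment chaining, we obtain it from a two-sided estimate on the diameter of $\Gamma T$, which involves no approximation of $T$. We write $\Gamma$ as an entrywise convex image of an exponential matrix. Talagrand's concentration inequality, applied to one dyadic block of rows at a time, shows that however the rows are arranged in blocks, the exponential matrix is close to a typical one. Convexity then allows the error to be charged to the columns.

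Section \ref{sec:pre} collects standard tools and some facts on log-convex tails. The diameter estimate is proved in Section \ref{sec:diam}, and the upper bound on $Q_N(T)$ in Section \ref{sec:dec}. Section \ref{sec:lower} contains the lower bounds and the examples, and ends with the proofs of Theorems A, B and C.

\section{Preliminaries}\label{sec:pre}
We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if also $b\lesssim a$. In Section \ref{sec:diam} and in the standard facts below the constants are absolute. Elsewhere Assumption \ref{ass} is in force unless stated otherwise, and they may depend on $K$. Any further dependence is shown by a subscript. The letter $\eps$, with indices, denotes independent random signs.

We use the symmetrization inequalities \cite[Lemma 6.3]{LT} freely, together with the following facts.

\medskip
\noindent{\bf (F1) Comparison.} Say that $\eta$ is $\kappa$-dominated by $\zeta$, where $\kappa\ge1$, if $\Pr(|\eta|>\kappa x)\le\kappa\Pr(|\zeta|>x)$ for all $x>0$. Let $(\eta_j)$ and $(\zeta_j)$ be finite sequences of independent symmetric variables, with $\eta_j$ $\kappa$-dominated by $\zeta_j$. If $\Phi\ge0$ is convex in each variable separately, then $\E\Phi((\eta_j))\le\E\Phi((\kappa^2\zeta_j))$.

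Indeed, it is enough to treat one variable. If $\delta$ is an independent $\{0,1\}$-valued variable of mean $1/\kappa$, then $\E\Phi(\eta)\le\E\Phi(\kappa\delta\eta)$, and $|\delta\eta|$ is stochastically smaller than $\kappa|\zeta|$ (cf.\ \cite[Lemma 4.6]{LT}).

\smallskip
\noindent{\bf (F2) Contraction} \cite[Theorem 4.12]{LT}. If the $f_i$ are $1$-Lipschitz and $f_i(0)=0$, then $\E\sup_{v\in V}|\sum_i\eps_if_i(v_i)|\le2\E\sup_{v\in V}|\sum_i\eps_iv_i|$.

\smallskip
\noindent{\bf (F3) The L\'evy and Hoffmann-J{\o}rgensen inequalities} \cite[Propositions 2.3 and 6.8]{LT}. Let $S=\sum_i Y_i$ be a sum of independent symmetric vectors and let $\|\cdot\|$ be a seminorm. Then $\Pr(\max_i\|Y_i\|>x)\le2\Pr(\|S\|>x)$. If $\Pr(\|S\|>x)\le1/72$, then $\E\|S\|^p\lesssim x^p+\E\max_i\|Y_i\|^p$ for $p=1,2$.

\smallskip
\noindent{\bf (F4) Talagrand's inequality for empirical processes}, in the form of \cite{KR}. Let $S=\sup_t|\sum_iY_i(t)|$, where the processes $Y_i$ are independent and centered, $|Y_i(t)|\le b$ and $\sum_i\E Y_i(t)^2\le\sigma^2$. Then $\Pr(S>C(\E S+\sigma\sqrt u+bu))\le e^{-u}$ for all $u>0$.

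\smallskip
\noindent{\bf (F5) Concentration of the exponential measure} \cite{Tal91,Mau}. Let $\nu$ be a finite product of copies of the measure $\frac12e^{-|x|}dx$, and let $\omega(x)=\sum_l\min\{x_l^2,|x_l|\}$. There is an absolute constant $c_0>0$ such that, for every compact $\mathcal A$ and $u>0$,
$$
\nu(\mathcal A+\{\omega\le u\})\ge1-e^{-c_0u}/\nu(\mathcal A).
$$

\noindent{\bf (F6) Gaussian processes.} By the Majorizing Measures Theorem \cite{Tal}, a finite set $T$ has subsets $T_s$ with $|T_s|\le2^{2^s}$, and maps $\pi_s:T\to T_s$, for which $\sup_t\sum_{s\ge0}2^{s/2}\|t-\pi_st\|_2\lesssim G(T)$. By Chevet's inequality \cite[Theorem 3.20]{LT}, a standard $N\times n$ gaussian matrix $\mathcal G$ satisfies $\E\sup_{t\in T}\|\mathcal Gt\|_2\le G(T)+\sqrt Nd(T)$.

\smallskip
\noindent{\bf (F7) A union bound.} Suppose that for each $s\ge0$ one has at most $2^{2^{s+3}}$ nonnegative variables $Y$, each satisfying $\Pr(Y>x)\le2\exp(-x2^s)$ for $x\ge\kappa$. Then the maximum of all these variables has expectation $\lesssim1+\kappa$.

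\medskip
Let us turn to the law of $\xi$. The function $h=-\log F$ is nonnegative, concave and increases to infinity. Hence
\begin{equation}\label{eq:concave}
h(s)\ge\frac sx\,h(x)\qquad(0\le s\le x).
\end{equation}
Let $\varphi$ be the odd function that vanishes on $[0,h(0)]$ and equals $h^{-1}$ on $[h(0),\infty)$. It is nondecreasing, it is convex on $[0,\infty)$, and $F(\varphi(u))\le e^{-u}$. If $w$ has density $\frac12e^{-|x|}$, then $\varphi(w)$ is distributed as $\xi$.

The Paley--Zygmund inequality gives $F(1/2)\ge1/(2K)$, and so $h(x)\le\max\{1,2x\}\log(2K)$. It follows that $w$ and the standard gaussian variable are $C(K)$-dominated by $\xi$, and that $F(2)\gtrsim1$. In particular,
\begin{equation}\label{eq:dGE}
d(T)\lesssim G(T)\lesssim E(T).
\end{equation}
Integrating \eqref{eq:four}, we also have
\begin{equation}\label{eq:trunc}
\E|\xi|^r\one_{\{|\xi|>x\}}\le4Kx^rF(x)\qquad(x\ge1,\ r=1,2,3).
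\end{equation}

The next lemma is a form of the familiar principle that a heavy-tailed sum is large because of a single term.

\begin{Lemma}\label{lem:jump}
Let $\eta_i\ge0$ be independent, with $\sum_i\Pr(\eta_i>s)\le\kappa F(s)$ for all $s\ge0$. Then $\Pr(\sum_i\eta_i>2x)\le(\kappa+e^\kappa)F(x)$ for all $x\ge0$.
\end{Lemma}

\proof The probability that some $\eta_i$ exceeds $x$ is at most $\kappa F(x)$, which settles the case $x=0$. For $x>0$ put $\lambda=h(x)/(2x)$. By \eqref{eq:concave}, $F(s)\le e^{-2\lambda s}$ on $[0,x]$, and therefore
$$
\log\E\exp\Big(\lambda\sum_i\min\{\eta_i,x\}\Big)\le\sum_i\int_0^x\lambda e^{\lambda s}\Pr(\eta_i>s)\,ds\le\kappa.
$$
Thus $\sum_i\min\{\eta_i,x\}>2x$ with probability at most $e^\kappa F(x)$.
\endproof

\begin{Lemma}\label{lem:linear}
Let $T\subset\R^n$ be bounded.
\begin{enumerate}
\item Let $\alpha,\beta>0$, and let $Z$ have independent symmetric coordinates that satisfy $\Pr(|Z_j|>\alpha\sqrt u+\beta(u+\varphi(u)))\le\kappa e^{-u}$ for all $u>0$. Then $\E\|Z\|_T\lesssim_\kappa\alpha G(T)+\beta E(T)$.
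\item For every $z\in\R^N$, $\E\|\Gamma^*z\|_T\lesssim\|z\|_2G(T)+\|z\|_4E(T)$.
\item $\E\|X\|_T^2\lesssim E(T)^2$.
\end{enumerate}
\end{Lemma}

\proof In the first part, $Z_j$ is dominated by $\eps_j(\alpha\sqrt{|w_j|}+\beta|w_j|+\beta\varphi(|w_j|))$. Apply (F1), then the triangle inequality, and then (F1) to each of the three terms.

For the second part assume that $\|z\|_4=1$, and consider a coordinate $\sum_iz_i\xi_{ij}$ of $\Gamma^*z$. By Bernstein's inequality, the terms of modulus at most $1$ have a sum larger than $C(\|z\|_2\sqrt u+u)$ in modulus with probability at most $2e^{-u}$. By \eqref{eq:four}, the variables $\eta_i=|z_i\xi_{ij}|\one_{\{|z_i\xi_{ij}|>1\}}$ satisfy
$$
\sum_i\Pr(\eta_i>s)\le K\sum_iz_i^4F(\max\{s,1\})\le KF(s).
$$
Use Lemma \ref{lem:jump} with $x=\varphi(u)$, and then the first part.

Finally, let $c_j=\|e_j\|_T\le d(T)$ and $x=\max\{72E(T),d(T)\}\lesssim E(T)$. By (F3), $\Pr(\max_jc_j|\xi_{1j}|>x)\le1/2$, and thus $\sum_jF(x/c_j)\le1$. Now \eqref{eq:four} gives $\Pr(\max_jc_j|\xi_{1j}|>\lambda x)\le K\lambda^{-4}$ for $\lambda\ge1$. The third part follows from (F3) with $p=2$.
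\endproof

It will be convenient to symmetrize the column parameter. We have
\begin{equation}\label{eq:R}
R_N(T):=\E\sup_{t\in T}\Big|\sum_{i,j}\eps_{ij}t_j^2\xi_{ij}^2\Big|\sim D_N(T).
\end{equation}
Indeed, $D_N\le2R_N$ by symmetrization. Conversely, write $\xi_{ij}^2=(\xi_{ij}^2-1)+1$. The first summand contributes at most $2D_N$ to $R_N$. By Jensen's inequality the second contributes at most $2D_N/\E|\xi^2-1|$, and $\E|\xi^2-1|\ge3F(2)\gtrsim1$.

\section{The diameter of a coordinate projection}\label{sec:diam}
In this section $\varphi$ is any odd, nondecreasing function that is convex on $[0,\infty)$ and satisfies $\E|\varphi(w)|<\infty$. The entries of the $N\times n$ matrix $W$ are independent copies of $w$, and $\Gamma=\varphi(W)$, where the function is applied entrywise. For a matrix $A=(a_{ij})$ with $n$ columns, define the seminorm
$$
[A]_T=\sup_{t\in T}\Big(\sum_{i,j}t_j^2a_{ij}^2\Big)^{1/2}.
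$$

\begin{Theorem}\label{thm:diam}
Let $T\subset\R^n$ be bounded, $\rho_1=\sup_{y\in B_2^N}\E\|\Gamma^*y\|_T$ and $\rho_2=\E[\Gamma]_T$. Then, with absolute constants,
$$
\E\sup_{t\in T}\|\Gamma t\|_2\sim\rho_1+\rho_2.
$$
\end{Theorem}

The lower bound by $\rho_1$ is immediate. The lower bound by $c\rho_2$ follows by conditioning on $(|\Gamma_{ij}|)$ and applying the Kahane--Khintchine inequality for each $t$.

For the upper bound we may assume that $N=2^{\ell+1}-1$, because doubling the number of rows at most doubles $\rho_1$ and $\rho_2$. For $0\le b\le\ell$ let
$$
J_b=\{2^b,\dots,2^{b+1}-1\},\qquad\Lambda_b=\log(eN/2^b)\ge1,
$$
and let $A_b$ be the submatrix formed by the rows of $A$ that are indexed by $J_b$.

An \emph{arrangement} $\sigma$ consists of a partition $(I_0,\dots,I_\ell)$ of $\{1,\dots,N\}$ with $|I_b|=2^b$, and a sign for each index. Let $W^\sigma$ be the matrix whose $b$-th block lists the rows of $W$ indexed by $I_b$, in increasing order and multiplied by their signs. For each $\sigma$ it has the same distribution as $W$.

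\begin{Lemma}\label{lem:arr}
There is an absolute constant $\kappa_0$ with the following property. Let $\mathcal A$ be a compact set of matrices with $\Pr(W\in\mathcal A)\ge1/2$. Then, with probability at least $1-(eN)^{-8}$, for every arrangement $\sigma$ there is $V\in\mathcal A$ such that
$$
\omega(W^\sigma_b-V_b)\le u_b:=\kappa_02^b\Lambda_b\qquad\text{for all }0\le b\le\ell.
$$
\end{Lemma}

\proof Let
$$
p_b(V_0,\dots,V_b)=\Pr\big((V_0,\dots,V_b,W_{b+1},\dots,W_\ell)\in\mathcal A\big),\qquad p_{-1}=\Pr(W\in\mathcal A).
$$
These functions are upper semicontinuous and have compact support. Let $\Omega_b(\sigma)$ be the event that there are $V_0,\dots,V_b$ satisfying
$$
p_b(V_0,\dots,V_b)\ge2^{-b-2}\qquad\text{and}\qquad\omega(W_a^\sigma-V_a)\le u_a\quad(a\le b).
$$
It is a closed event, determined by $W_0^\sigma,\dots,W_b^\sigma$. The event $\Omega_{-1}(\sigma)$ is the whole space, and $p_\ell=\one_{\mathcal A}$. Thus we have to show that all the events $\Omega_\ell(\sigma)$ occur.

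Fix values of $W_0^\sigma,\dots,W_{b-1}^\sigma$ for which $\Omega_{b-1}(\sigma)$ holds, and fix corresponding $V_0,\dots,V_{b-1}$. The function $p_b(V_0,\dots,V_{b-1},\cdot)$ is bounded by $1$ and has mean at least $2^{-b-1}$. Hence it is at least $2^{-b-2}$ on a compact set of measure at least $2^{-b-2}$. The block $W_b^\sigma$ is independent of the earlier ones, and so, by (F5) and Fubini's theorem,
$$
\Pr\big(\Omega_{b-1}(\sigma)\setminus\Omega_b(\sigma)\big)\le2^{b+2}e^{-c_0u_b}.
$$
This event depends on $\sigma$ only through $I_0,\dots,I_b$ and the signs on these sets. The number of such data is at most
$$
\prod_{a\le b}(2eN/2^a)^{2^a}\le\exp(5\cdot2^b\Lambda_b).
$$
Take $\kappa_0=15/c_0$. Since $2^b\Lambda_b\ge\log(eN)$, the union of all these events has probability at most $\sum_b2^{b+2}(eN)^{-10}\le(eN)^{-8}$.
\endproof

The factor $\Lambda_b$ in $u_b$ is the cost of selecting the rows. To absorb it, we shift the entries of the $b$-th block by $\Lambda_b/2$. Define the matrix $\varphi^+(V)$ by
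$$
\varphi^+(V)_{ij}=\varphi(|v_{ij}|+\Lambda_b/2)\qquad(i\in J_b).
$$

\begin{Lemma}\label{lem:shift}
One has $\E[\varphi^+(W)]_T\le24\rho_2$.
\end{Lemma}

\proof Let $m_b=\lceil e^{\Lambda_b/2}\rceil$, let $\zeta_b$ be the maximum of $m_b$ independent copies of $|w|$, and let $\delta$ be an independent $\{0,1\}$-valued variable of mean $1/2$. For $x\ge0$,
$$
\Pr\big(\delta(|w|+\Lambda_b/2)>x\big)\le\tfrac12\min\{1,m_be^{-x}\}\le\Pr(\zeta_b>x).
$$
The seminorm $[\cdot]_T$ is monotone in the moduli of the entries. By Jensen's inequality, $\E[\varphi^+(W)]_T\le2\E[A]_T$, where $A$ has independent entries, distributed in block $b$ as $\varphi(\zeta_b)$. Bound each maximum of squares by their sum. This shows that $\E[A]_T$ is at most the expectation of $[\cdot]_T$ for a matrix with i.i.d.\ entries $\varphi(w)$ and
$$
\sum_b2^bm_b\le2\sqrt{eN}\sum_{b\le\ell}2^{b/2}\le12N
$$
rows. By the triangle inequality that expectation is at most $12\rho_2$.
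\endproof

\noindent{\bf Proof of Theorem \ref{thm:diam}.} Call $a\in\R^N$ a \emph{profile} if it takes a constant value $a_b\ge0$ on each $J_b$, the numbers $(\ell+1)2^ba_b^2$ are integers, and $\|a\|_2^2\le3$. There are at most $\binom{4(\ell+1)}{\ell+1}\le(2N)^4$ profiles.

If $y\in B_2^N$ and $(y_i^*)$ is the nonincreasing rearrangement of $(|y_i|)$, then $\sum_b2^b(y^*_{2^b})^2\le2$. Rounding upwards gives a profile with $a_b\ge y^*_{2^b}$ for all $b$. A convex function on a box attains its maximum at a vertex, and $\varphi$ is odd. Therefore
\begin{equation}\label{eq:profiles}
\sup_{t\in T}\|\Gamma t\|_2=\sup_{y\in B_2^N}\|\Gamma^*y\|_T\le\max_{a,\sigma}\|\varphi(W^\sigma)^*a\|_T.
\end{equation}

By Markov's inequality and Lemma \ref{lem:shift}, for each profile there is a compact set $\mathcal A_a$ of measure at least $1/2$ whose elements satisfy
$$
\|\varphi(V)^*a\|_T\le20\rho_1,\qquad[\varphi^+(V)]_T\le240\rho_2.
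$$
Outside an event of probability at most $(2N)^4(eN)^{-8}+1/200<1/72$, the conclusion of Lemma \ref{lem:arr} holds for every $\mathcal A_a$, and $[\Gamma]_T\le200\rho_2$. Assume that this is the case, fix $a$ and $\sigma$, and let $V\in\mathcal A_a$ be given by that lemma.

We claim that for all real $x,v$ and $\Lambda\ge1$,
\begin{equation}\label{eq:convex}
|\varphi(x)-\varphi(v)|\le\min\Big\{\frac{4|x-v|}{\Lambda},1\Big\}\big(|\varphi(x)|+\varphi(|v|+\Lambda/2)\big).
\end{equation}
This is clear if $|x-v|\ge\Lambda/4$. Otherwise $x,v\in[-r,r]$ for $r=|v|+\Lambda/4$, and by convexity the Lipschitz constant of $\varphi$ on that interval is at most $4\varphi(r+\Lambda/4)/\Lambda$.

For $i\in J_b$, let $\mu_{ij}$ be the minimum in \eqref{eq:convex} with $x=W^\sigma_{ij}$, $v=v_{ij}$ and $\Lambda=\Lambda_b$. Then
$$
\sum_{i\in J_b}\sum_j\mu_{ij}^2\le\frac{16}{\Lambda_b}\,\omega(W_b^\sigma-V_b)\le16\kappa_02^b.
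$$
Note that $[\varphi(W^\sigma)]_T=[\Gamma]_T$. By \eqref{eq:convex} and the Cauchy--Schwarz inequality, every $t\in T$ satisfies
$$
|\inr{a,(\varphi(W^\sigma)-\varphi(V))t}|\le\Big(16\kappa_0\sum_b2^ba_b^2\Big)^{1/2}\big([\Gamma]_T+[\varphi^+(V)]_T\big)\lesssim\rho_2.
$$
Hence \eqref{eq:profiles} is at most $C(\rho_1+\rho_2)$ with probability at least $71/72$. To pass to the expectation, apply (F3) to $\Gamma=\sum_{i,j}\Gamma_{ij}e_i\otimes e_j$ and the seminorm $A\mapsto\sup_{t\in T}\|At\|_2$. Each summand has seminorm at most $[\Gamma]_T$.
\endproof

\section{Decomposition of coordinate projections}\label{sec:dec}
We return to Assumption \ref{ass} and prove the following upper bound.

\begin{Theorem}\label{thm:upper}
Let $\Gamma'$ be an independent copy of $\Gamma$. For every bounded $T\subset\R^n$,
$$
\E\sup_{t\in T}|\inr{\Gamma t,\Gamma't}|\lesssim\sqrt N\,d(T)G(T)+E(T)^2+R_N(T).
$$
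\end{Theorem}

We may assume that $T$ is finite and that $d(T)=1$. Let $s_0\ge0$ be the smallest integer for which $k=2^{s_0}$ satisfies
\begin{equation}\label{eq:k}
\sqrt N\,G(T)+E(T)^2+R_N(T)\le\sqrt{Nk}.
\end{equation}
As $G(T)\ge\sqrt{2/\pi}$, the two sides of \eqref{eq:k} are equivalent. It is therefore enough to bound the process by $C\sqrt{Nk}$.

Let $\tau_\theta(x)=\max\{-\theta,\min\{x,\theta\}\}$, acting entrywise on vectors and matrices. For $\theta\ge0$ the function $\varphi-\tau_\theta\circ\varphi$ equals $(\varphi-\theta)_+$ on $[0,\infty)$, and so Theorem \ref{thm:diam} applies to $\Gamma-\tau_\theta(\Gamma)$. For this matrix, $\rho_1\lesssim E(T)$ by (F1), Lemma \ref{lem:linear} and \eqref{eq:dGE}. Symmetrization and (F1) give $\rho_2^2\le N\E(|\xi|-\theta)_+^2+2R_N(T)$. Thus
\begin{equation}\label{eq:heavy}
\Big(\E\sup_{t\in T}\|(\Gamma-\tau_\theta(\Gamma))t\|_2\Big)^2\lesssim\sqrt{Nk}+N\E(|\xi|-\theta)_+^2.
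\end{equation}
If $k\ge N$, Theorem \ref{thm:upper} follows from \eqref{eq:heavy} with $\theta=0$, the Cauchy--Schwarz inequality and independence. For the rest of the section assume that $k<N$.

Let $s_1$ be the largest integer with $2^{s_1}\le N$. The index $s$ will range over $s_0,\dots,s_1$. Put
$$
\theta_s=(N/2^s)^{1/4},\qquad\theta=\theta_{s_0},\qquad\bar\Gamma=\tau_\theta(\Gamma).
$$
With the maps $\pi_s$ of (F6), let $\Delta_{s_0}t=\pi_{s_0}t$, and $\Delta_st=\pi_st-\pi_{s-1}t$ for $s>s_0$. Write $\Delta_st=\delta_s(t)v_s(t)$, where $\delta_s(t)\ge0$ and $v_s(t)$ belongs to a set $U_s$ of at most $2^{2^{s+1}}$ unit vectors. Since $G(T)\le\sqrt k$,
\begin{equation}\label{eq:chain}
\sum_s2^{s/2}\delta_s(t)\lesssim\sqrt k,\qquad\|t-\pi_{s_1}t\|_2\lesssim\sqrt{k/N}.
\end{equation}
For $v\in U_s$ let $z_s(v)=\tau_{\theta_s}(\bar\Gamma v)$. The well spread part of $\Gamma t$ is
$$
z(t)=\sum_s\delta_s(t)\,z_s(v_s(t)).
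$$

\begin{Lemma}\label{lem:dec}
Let $\Theta=\max\{1,\max_s\max_{v\in U_s}N^{-1/4}\|z_s(v)\|_4\}$. Then
$$
\E\Theta\lesssim1\qquad\text{and}\qquad\E\sup_{t\in T}\|\Gamma t-z(t)\|_2\lesssim(Nk)^{1/4}.
$$
\end{Lemma}

\proof Fix $v\in U_s$, and let $f$ be one of the independent coordinates of $\bar\Gamma v$. For an integer $r\ge2$, Khintchine's inequality gives
$$
\E f^{2r}\le2^rr!\,\E\Big(\sum_jv_j^2\tau_\theta(\xi_{1j})^2\Big)^r\le2^rr!\,K\theta^{2r-4}.
$$
Since $\theta_s\le\theta$, expanding the exponential yields
$$
\E\exp\Big(\frac{(|f|-\theta_s)_+^2}{4\theta^2}\Big)\le1+\frac{\E f^4}{4\theta^2\theta_s^2}+\frac K{\theta^4}\sum_{r\ge2}2^{-r}\le1+\frac{3K}{\theta_s^4}.
$$
Also, $\E\exp(\tau_{\theta_s}(f)^4/\theta_s^4)\le1+16K/\theta_s^4$, because $e^x\le1+2x$ on $[0,1]$. As $N/\theta_s^4=2^s$, we obtain
$$
\E\exp\Big(\frac{\|\bar\Gamma v-z_s(v)\|_2^2}{4\theta^2}\Big)\le e^{3K2^s},\qquad
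\E\exp\Big(\frac{2^s\|z_s(v)\|_4^4}N\Big)\le e^{16K2^s}.
$$
By Markov's inequality and (F7), $\E\Theta\lesssim1$ and
\begin{equation}\label{eq:peaks}
\E\max_s\max_{v\in U_s}2^{-s/2}\|\bar\Gamma v-z_s(v)\|_2\lesssim\theta.
\end{equation}
Now write
$$
\Gamma t-z(t)=(\Gamma-\bar\Gamma)t+\bar\Gamma(t-\pi_{s_1}t)+\sum_s\delta_s(t)\big(\bar\Gamma v_s(t)-z_s(v_s(t))\big).
$$
For each of the three terms, the expected supremum of the Euclidean norm is $\lesssim\theta\sqrt k=(Nk)^{1/4}$. For the first, use \eqref{eq:heavy} and $N\E(|\xi|-\theta)_+^2\le KN/\theta^2=K\sqrt{Nk}$. For the second, compare $\bar\Gamma$ with $\theta\mathcal G$ by (F1) and apply Chevet's inequality to $\{t-\pi_{s_1}t:t\in T\}$. That set has gaussian width at most $2\sqrt k$ and radius $\lesssim\sqrt{k/N}$. For the third, combine \eqref{eq:peaks} and \eqref{eq:chain}.
\endproof

Next, we estimate the action of a heavy-tailed matrix on a fixed family of well spread vectors.

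\begin{Lemma}\label{lem:flat}
For each $s$, let $\mathcal Z_s\subset\R^N$ be a deterministic set of at most $2^{2^{s+1}}$ vectors $z$ with $\|z\|_4\le N^{1/4}$ and $\|z\|_\infty\le\theta_s$. Then
$$
\E\max_s\max_{z\in\mathcal Z_s}\frac{\|\Gamma^*z\|_T}{\sqrt{N2^s}}\lesssim1.
$$
\end{Lemma}

\proof Since $\theta_s(|x|-\theta_s)_+\le(x^2-\theta_s^2)_+$, every $z\in\mathcal Z_s$ satisfies $\|\Gamma^*z\|_T\le S_{s,z}+H_s$, where
$$
S_{s,z}=\sup_{t\in T}\Big|\sum_{i,j}z_i\tau_{\theta_s}(t_j\xi_{ij})\Big|,\qquad
H_s=\sup_{t\in T}\sum_{i,j}(t_j^2\xi_{ij}^2-\theta_s^2)_+.
$$
Note that $\|z\|_2\le\sqrt N$. Apply (F2) conditionally on $(|\xi_{ij}|)$, and then Lemma \ref{lem:linear} and \eqref{eq:k}, to get
$$
\E S_{s,z}\le2\E\|\Gamma^*z\|_T\lesssim\sqrt N\,G(T)+N^{1/4}E(T)\lesssim\sqrt{Nk}.
$$
The summands in $S_{s,z}$ are independent, centered and bounded by $\theta_s^2=\sqrt{N/2^s}$, and their variances add up to at most $N$. By (F4), $\Pr(S_{s,z}>Cx\sqrt{N2^s})\le\exp(-x2^s)$ for $x\ge1$. Thus (F7) gives the required bound for the terms $S_{s,z}$.

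The term $H_s$ does not depend on $z$. For each $t$, the sum that defines it has mean at most $KN\sum_jt_j^4/\theta_s^2\le K\sqrt{N2^s}$. By symmetrization and (F2), the supremum over $t$ of its absolute deviation from the mean has expectation at most $4R_N(T)\le4\sqrt{Nk}$. Hence
$$
\E\max_s\frac{H_s}{\sqrt{N2^s}}\le K+4\sum_{s\ge s_0}\sqrt{k/2^s}\lesssim1.
$$
\endproof

\noindent{\bf Proof of Theorem \ref{thm:upper}.} Primes will denote the objects constructed from $\Gamma'$. We have
\begin{align*}
\inr{\Gamma t,\Gamma't}={}&\inr{\Gamma t-z(t),\Gamma't-z'(t)}+\inr{z(t),\Gamma't}\\
&+\inr{\Gamma t,z'(t)}-\inr{z(t),z'(t)}.
\end{align*}
We show that each term has expected supremum $\lesssim\sqrt{Nk}$ in modulus. For the first, this follows from Lemma \ref{lem:dec} and independence.

For the second, condition on $\Gamma$ and apply Lemma \ref{lem:flat} to $\Gamma'$ and the sets $\mathcal Z_s=\{z_s(v)/\Theta:v\in U_s\}$. By \eqref{eq:chain}, the conditional expectation of $\sup_t|\inr{z(t),\Gamma't}|$ is $\lesssim\Theta\sqrt{Nk}$, and $\E\Theta\lesssim1$. The third term is treated in the same way.

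For the last term, multiply the rows of $\Gamma$ by independent signs $\eps_i$. This preserves the distribution of $\Gamma$ and the value of $\Theta$, and multiplies the $i$-th coordinate of each $z_s(v)$ by $\eps_i$. For $v\in U_s$ and $v'\in U_{r}$,
$$
\sum_iz_s(v)_i^2\,z'_{r}(v')_i^2\le\|z_s(v)\|_4^2\|z'_{r}(v')\|_4^2\le N(\Theta\Theta')^2.
$$
There are at most $2^{2^{m+3}}$ choices of $(s,v,r,v')$ with $\max\{s,r\}=m$. By Hoeffding's inequality and (F7),
$$
\E_\eps\max_{s,v,r,v'}2^{-\max\{s,r\}/2}\Big|\sum_i\eps_iz_s(v)_iz'_{r}(v')_i\Big|\lesssim\sqrt N\,\Theta\Theta'.
$$
Finally, $\E\Theta\Theta'\lesssim1$, and by \eqref{eq:chain},
$$
\sum_{s,r}2^{\max\{s,r\}/2}\delta_s(t)\delta_{r}(t)\le k^{-1/2}\Big(\sum_s2^{s/2}\delta_s(t)\Big)^2\lesssim\sqrt k.
$$
\endproof

\section{Lower bounds and the threshold}\label{sec:lower}

\subsection{A lower bound for every body}
Denote the contribution of the off-diagonal part of $\Gamma^*\Gamma$ by
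$$
O_N(T)=\E\sup_{t\in T}\Big|\sum_{j\ne l}t_jt_l\inr{\Gamma e_j,\Gamma e_l}\Big|.
$$
That part has mean zero conditionally on $(|\xi_{ij}|)$. By Jensen's inequality and the triangle inequality,
\begin{equation}\label{eq:QOD}
D_N\le Q_N,\qquad O_N\le2Q_N,\qquad Q_N\le D_N+O_N.
\end{equation}

\begin{Theorem}\label{thm:lower}
If $T$ is bounded, convex and centrally symmetric, then
$$
Q_N(T)\gtrsim\sqrt N\,d(T)G(T)+E(T)^2+D_N(T).
$$
\end{Theorem}

\proof Let $Q_N^g(T)$ be the parameter $Q_N(T)$ of the gaussian matrix $\mathcal G$. The supremum in $O_N$ is convex in each entry separately, and the one in $R_N$ is convex in the variables $\eps_{ij}\xi_{ij}^2$. Hence (F1), \eqref{eq:R} and \eqref{eq:QOD} give
$$
Q_N^g(T)\lesssim O_N(T)+R_N(T)\lesssim Q_N(T).
$$

We may assume that $T$ is closed. Let $t_0\in T$ satisfy $\|t_0\|_2=d:=d(T)$, and let $P$ be the orthogonal projection onto $t_0^\perp$. The point $t_0$ alone shows that $Q_N^g(T)\gtrsim\sqrt Nd^2$. Since $(t_0\pm t)/2\in T$ for $t\in T$, polarization gives
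\begin{align*}
2Q_N^g(T)&\ge\E\sup_{t\in T}|\inr{\mathcal Gt_0,\mathcal Gt}-N\inr{t_0,t}|\\
&\ge\E\sup_{t\in T}|\inr{\mathcal Gt_0,\mathcal GPt}|=\E\|\mathcal Gt_0\|_2\,G(PT).
\end{align*}
In the second line we used that $\mathcal GP$ is symmetric and independent of $\mathcal Gt_0$. As $G(PT)\ge G(T)-d$, the two estimates imply that $Q_N(T)\gtrsim\sqrt N\,dG(T)$.

Integrating out all the rows but the first, Jensen's inequality gives $Q_N(T)\ge\E\|X\|_T^2-d^2\ge E(T)^2-d^2$. We have already seen that $d^2\lesssim Q_N(T)$ and that $D_N(T)\le Q_N(T)$.
\endproof

\subsection{The columns, on either side of the threshold}
Condition \eqref{eq:LN} implies that the large entries of $N$ rows, taken together, are comparable to those of a single row. This makes the column term redundant.

\begin{Lemma}\label{lem:LN}
If \eqref{eq:LN} holds, then $R_N(T)\lesssim_L\sqrt N\,d(T)G(T)+E(T)^2$ for every bounded $T$.
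\end{Lemma}

\proof Let $T^2=\{(t_j^2)_{j\le n}:t\in T\}$ and $a=L^8N^{1/8}$. Write $\sum_i\eps_{ij}\xi_{ij}^2=Z_j+Z_j'$, where $Z_j$ collects the terms with $|\xi_{ij}|\le a$. Then $R_N(T)\le\E\|Z\|_{T^2}+\E\|Z'\|_{T^2}$.

By Bernstein's inequality, $\Pr(|Z_j|>C(\sqrt{KNu}+a^2u))\le2e^{-u}$. Apply Lemma \ref{lem:linear} to $T^2$, and then (F2), noting that $x^2$ is $2d(T)$-Lipschitz on $[-d(T),d(T)]$. This gives
$$
\E\|Z\|_{T^2}\lesssim_L\sqrt N\,G(T^2)+N^{1/4}E(T^2)\lesssim d(T)\big(\sqrt N\,G(T)+N^{1/4}E(T)\big).
$$
The bound is of the required order, because $N^{1/4}d(T)E(T)\le\sqrt Nd(T)^2+E(T)^2$.

Iterating \eqref{eq:LN} eight times shows that $NF(L^8x)\le F(x)$ for $x\ge N^{1/8}$. Therefore the variables $\eta_i=L^{-8}|\xi_{ij}|\one_{\{|\xi_{ij}|>a\}}$ satisfy the hypothesis of Lemma \ref{lem:jump} with $\kappa=1$. Since $|Z_j'|\le L^{16}(\sum_i\eta_i)^2$, the variable $Z_j'$ is $4L^{16}$-dominated by $\eps_{1j}\xi_{1j}^2$. By (F1), by averaging over the signs of the $\xi_{1j}$, and by Lemma \ref{lem:linear},
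$$
\E\|Z'\|_{T^2}\lesssim_L\E\sup_{t\in T}\sum_jt_j^2\xi_{1j}^2\le\E\|X\|_T^2\lesssim E(T)^2.
$$
\endproof

When \eqref{eq:LN} fails, a sparse vector can collect large entries from many different rows, although no single row is large.

\begin{Theorem}\label{thm:example}
Suppose that \eqref{eq:LN} fails for every $L$. Then for every sufficiently large integer $L$ there are $n\ge L$ and $N$ for which the body $T=L^{-1/2}(B_\infty^n\cap LB_1^n)$ satisfies
$$
\E\sup_{t\in T}\|\Gamma t\|_2\gtrsim L^{1/6}\big(\sqrt N\,d(T)+M_N(T)\big).
$$
\end{Theorem}

\proof Choose $x\ge1$ with $F(Lx)>F(x)/x$, and put
$$
y=Lx,\qquad n=\lceil1/F(x)\rceil,\qquad N=\lceil4LF(x)/F(y)\rceil,\qquad\Lambda=h(y)-h(x).
$$
By \eqref{eq:four}, $x>e^\Lambda\ge L^4/K$, and by Chebyshev's inequality $n\ge x^2$. Thus, for large $L$,
\begin{equation}\label{eq:param}
n\ge4L,\quad nF(x)\le2,\quad4L\le nNF(y)\le10L,\quad N\le5y,\quad\log(eN)\le2\Lambda.
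\end{equation}
The extreme points of $T$ have $L$ nonzero coordinates, equal to $\pm L^{-1/2}$. In particular $d(T)=1$.

The number of columns of $\Gamma$ that contain an entry of modulus greater than $y$ is binomial, with mean at least $\frac12\min\{n,nNF(y)\}\ge2L$. With probability at least $1/2$ there are $L$ such columns, and then $[\Gamma]_T\ge y$. By the lower bound in Theorem \ref{thm:diam}, $\E\sup_{t\in T}\|\Gamma t\|_2\gtrsim y$.

Since $y\ge L$, we have $\sqrt N\le\sqrt{5y}\lesssim L^{-1/2}y$. It remains to show that $M_N(T)\lesssim L^{-1/6}y$. The number $\sqrt L\|X_i\|_T$ is the sum of the $L$ largest moduli in the $i$-th row. Hence it is at most $Lx+S_i+S_i'$, where
$$
S_i=\sum_j(\min\{|\xi_{ij}|,y\}-x)_+,\qquad S_i'=\sum_j|\xi_{ij}|\one_{\{|\xi_{ij}|>y\}}.
$$
Let $\lambda=\Lambda/(2y)$. By the concavity of $h$, $F(x+s)\le F(x)e^{-2\lambda s}$ for $0\le s\le y-x$. Therefore
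$$
\E e^{\lambda S_i}=\Big(1+\int_0^{y-x}\lambda e^{\lambda s}F(x+s)\,ds\Big)^n\le(1+F(x))^n\le e^2,
$$
and $(\E\max_iS_i^2)^{1/2}\lesssim\log(eN)/\lambda\lesssim y$.

Expanding the cube and using \eqref{eq:trunc} and $nF(y)\le2$, we get $\E(S_i')^3\lesssim y^3nF(y)$. By \eqref{eq:param}, $\E\max_i(S_i')^3\lesssim Ly^3$. Altogether,
$$
M_N(T)\lesssim L^{-1/2}(y+L^{1/3}y)\lesssim L^{-1/6}y.
$$
\endproof

Log-normal decay is necessary for \eqref{eq:main} even without any regularity of the tail.

\begin{Lemma}\label{lem:general}
Let $\xi$ be any symmetric variable of variance one. If \eqref{eq:main} holds for $T=B_1^n$ and all $n,N$, then $F(x)\le C\exp(-c\log^2x)$ for some $c,C>0$ and all $x\ge1$.
\end{Lemma}

\proof We may assume that $\xi$ is unbounded, so that $a_n=\E\max_{j\le n}|\xi_{1j}|=E(B_1^n)$ tends to infinity. The coordinate vectors show that $Q_N(B_1^n)\ge a_{nN}^2-N$. Hence \eqref{eq:main} provides $C_1\ge1$ such that $a_{nN}\le C_1a_n$ whenever $a_n\ge1$ and $N=\lceil a_n^2\rceil$.

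Let $b=2C_1$ and $n_r=\min\{n:a_n\ge b^r\}$ for $r\ge1$. Then $n_r\ge2$ and $a_{n_r}\le2a_{n_r-1}<2b^r$. For $N=\lceil a_{n_r}^2\rceil\ge4^r$ we get $a_{n_rN}<b^{r+1}$, and so $n_{r+1}>4^rn_r$. Thus $n_r-1\ge2^{r(r-1)}$. By Markov's inequality, $(1-F(2b^r))^{n_r-1}\ge1/2$. Consequently $F(2b^r)\le2^{-r(r-1)}$ for every $r\ge1$, which implies the claim.
\endproof

\subsection{Proofs of Theorems A, B and C}

\noindent{\bf Proof of Theorem B.} The right inequality is Theorem \ref{thm:lower}. For the left one we use the usual decoupling argument. If $J$ is a uniformly distributed subset of $\{1,\dots,n\}$, then
$$
\sum_{j\ne l}t_jt_l\inr{\Gamma e_j,\Gamma e_l}=4\E_J\Big\langle\sum_{j\in J}t_j\Gamma e_j,\sum_{l\notin J}t_l\Gamma e_l\Big\rangle.
$$
For a fixed $J$, the columns outside $J$ may be replaced by those of $\Gamma'$. The omitted columns of both matrices are centered and may be restored by Jensen's inequality. Hence
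\begin{equation}\label{eq:decouple}
Q_N(T)\le2R_N(T)+4\E\sup_{t\in T}|\inr{\Gamma t,\Gamma't}|,
\end{equation}
and Theorem \ref{thm:upper} and \eqref{eq:R} complete the proof.
\endproof

\noindent{\bf Proof of Theorem A.} Theorem B, \eqref{eq:R} and Lemma \ref{lem:LN} show that (1) implies (2). Since $G(T)\lesssim E(T)\le M_N(T)$, (2) implies (3) and (3) implies (4). If (1) fails, then for large $L$ the bodies of Theorem \ref{thm:example} satisfy
$$
Q_N(T)\ge\Big(\E\sup_{t\in T}\|\Gamma t\|_2\Big)^2-Nd(T)^2\gtrsim L^{1/3}\big(\sqrt N\,d(T)+M_N(T)\big)^2.
$$
As $L$ is arbitrarily large, (4) fails. The last assertion is Lemma \ref{lem:general}.
\endproof

\begin{Remark}
{\rm Inequality \eqref{eq:decouple} holds for any matrix with independent, centered entries of variance one. By symmetrization and (F1), the upper bounds on $Q_N(T)$ in Theorems A and B therefore extend to such matrices if their entries are $\kappa$-dominated by $\xi$. The parameters of $T$ are then computed for $\xi$, and the constants also depend on $\kappa$.

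Similarly, by (F1), \eqref{eq:R} and \eqref{eq:QOD}, the parameters $Q_N$, $E$, $D_N$ and $M_N$ change only by constant factors if $\xi$ is replaced by a symmetric variable of variance one that both dominates it and is dominated by it. Thus (2) of Theorem A holds for the usual symmetrized log-normal law, whose tail is log-convex only for large $x$.}
\end{Remark}

\noindent{\bf Proof of Theorem C.} The function $h(x)/x$ is nonincreasing, and it tends to zero because $\xi$ has no exponential moment. Fix $a\ge2$, and choose an integer $k\ge\max\{N,2a^2\}$ for which
\begin{equation}\label{eq:choice}
h(k)/k\le1/(4a^2)\qquad\text{and}\qquad\sqrt k\ge4a^2\log k.
\end{equation}
Let $m=\lceil1/(kF(k))\rceil$ and $n=mk$. Since $F(k)\le k^{-2}$, we have $m\ge k$, $nF(k)\le2$ and $\log m\le h(k)$.

Partition $\{1,\dots,n\}$ into $m$ blocks of size $k$. Let $T$ be the convex hull of the cubes $[-1,1]^B$ supported on the blocks $B$. Then $d(T)=\sqrt k$ and $\|x\|_T=\max_B\sum_{j\in B}|x_j|$. Select a block $\mathcal B$ uniformly at random, independently of the signs, and set
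$$
Z_j=\gamma^{-1}\eps_j(1+a\one_{\{j\in\mathcal B\}}),\qquad\gamma^2=1+(2a+a^2)/m\in[1,2].
$$
The vector $Z$ is isotropic and unconditional, and $\|Z\|_T\ge ak/\sqrt2$.

To verify weak domination, we treat the two parts of $\gamma\inr{Z,t}$ separately. Represent $\inr{X,t}$ as $\sum_j\eps_j|\xi_{1j}|t_j$ and condition on the signs. Since ${\rm Var}|\xi|\ge F(2)\gtrsim1$ and $\E\xi^4\le K$, the conditional $L_4$ and $L_2$ norms of this sum are equivalent. Both are at least $\E|\xi|\cdot|\sum_j\eps_jt_j|$. By the Paley--Zygmund inequality, $\sum_j\eps_jt_j$ is $C(K)$-dominated by $\inr{X,t}$.

For the second part we claim that
\begin{equation}\label{eq:claim}
m^{-1}\exp\big(-v^2/(2a^2k)\big)\le KF(v)\qquad(v\ge0).
\end{equation}
If $v\le k^{3/4}$, then $m^{-1}\le kF(k)\le KF(k^{3/4})\le KF(v)$ by \eqref{eq:four}. If $v>k^{3/4}$, then \eqref{eq:choice} and \eqref{eq:concave} give
$$
\log k\le\frac{v^2}{4a^2k},\qquad h(v)\le h(k)\Big(1+\frac{v^2}{k^2}\Big)\le h(k)+\frac{v^2}{4a^2k},
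$$
and \eqref{eq:claim} follows from $m^{-1}\le kF(k)$. Apply Hoeffding's inequality in each block $B$ on which $t$ does not vanish, and then \eqref{eq:claim} with $v=x/\max_{j\in B}|t_j|$. Together with (F3), this yields
\begin{align*}
\Pr\Big(a\Big|\sum_{j\in\mathcal B}\eps_jt_j\Big|>x\Big)&\le\min\Big\{1,2K\sum_j\Pr(|t_j\xi_{1j}|>x)\Big\}\\
&\le4K\Pr\big(\max_j|t_j\xi_{1j}|>x\big)\le8K\Pr(|\inr{X,t}|>x).
\end{align*}
Thus $X$ weakly dominates $Z$, with a constant that depends only on $K$.

Next, we show that $E(T)\lesssim k$. By \eqref{eq:trunc}, the coordinates of modulus greater than $k$ contribute at most $4KnkF(k)\le8Kk$. For the others let $\lambda=h(k)/(4k)$. By \eqref{eq:concave} and $F(s)\le\min\{1,s^{-2}\}$,
$$
\E\exp(\lambda\min\{|\xi|,k\})\le1+\lambda\int_0^kF(s)^{3/4}ds\le e^{3\lambda}.
$$
So their contribution to the expected maximum over the blocks is at most $(\log m+3\lambda k)/\lambda\le7k$.

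Since $N\le k$, it follows that $\sqrt N\,d(T)E(T)+E(T)^2\lesssim k^2$. On the other hand,
$$
\sup_{t\in T}\Big|\sum_{i=1}^N\big(\inr{Z_i,t}^2-\|t\|_2^2\big)\Big|\ge\|Z_1\|_T^2-Nk\ge(a^2/2-1)k^2.
$$
It remains to take $a$ large in terms of $R$ and $K$.
\endproof

\end{document}
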